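# Exact orders of convergence for discretized bang–bang control problems under a growth condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider Mayer problems with control appearing linearly and box constraints, at a minimizer where the cost grows with order $\kappa\ge2$ in $L^1$. Alt, Felgenhauer and Seydenschwanz obtained the order $1/\kappa$ for global solutions of the localized Euler problems. We show that the best possible order is $1/(\kappa-1)$. For optimal controls of bounded variation, accurate integration raises it to $2/\kappa$. For Lipschitz data, no linear space of controls chosen in advance does better in the worst case. The main result concerns individual problems with a scalar control and $r\ge2$ regular switching points, whose cost is degenerate of order $\kappa>2$ along one line in the space of switching times. We use uniform meshes, piecewise polynomial controls and sufficiently accurate integration. If the direction of the line has finite Diophantine exponent $w$, then for almost all positions of the switching points the order is exactly $2(w+1)/(\kappa w+2)$. For quartic growth and almost every direction this equals $r/(2r-1)$.

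**Keywords** Optimal control · Bang–bang control · Runge–Kutta discretization · Lower bounds · Diophantine approximation

**Mathematics Subject Classification** 49M25 · 49K40 · 11J20

## 1 Introduction

A direct method for a bang–bang control problem makes two errors. It integrates the system equation inexactly, and it uses controls that can jump only at grid points. When the cost grows quadratically, both errors move the solution by $O(h)$, where $h$ is the mesh size. At a degenerate minimizer they are amplified at different rates. It is therefore of interest to know how much accuracy a better integrator or a richer space of controls can recover.

For nonlinear problems, Alt et al. [1, Theorem 1] proved an error bound of order $1/\kappa$ for Euler discretization. They assume growth of order $\kappa$ and an optimal control of bounded variation. Under second-order conditions they obtain order 1, and these conditions were weakened by Osmolovskii and Veliov [11]. For convex problems with linear dynamics, fractional orders have been related to multiple zeros of the switching function (see Haunschmied et al. [9], Alt et al. [2], and, for Runge–Kutta schemes, Veliov [14]). Scarinci and Veliov [12] double the order of Euler's method for linear-quadratic problems.

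Domínguez Corella and Veliov [7] prove Hölder subregularity for nonlinear problems, under growth conditions on the derivative of the cost and on the switching function. For elliptic control problems, Jork [10] obtains finite element estimates of order $1/(\kappa-1)$ under growth conditions of the type used here.

The present paper is mainly concerned with lower bounds. We first prove the upper bounds $h^{1/(\kappa-1)}$ for Euler's method and, assuming bounded variation, $h^{2/\kappa}$ for more accurate schemes (Theorem 1). These use known perturbation arguments. We then obtain the following results.

- On a class of problems with Lipschitz data and one switching point, no deterministic algorithm that samples the dynamics at $N$ times has a better worst-case order than Euler's method (Theorem 2).
- On the same class, minimization over an arbitrary $N$-dimensional space of controls, fixed in advance, has worst-case error at least $cN^{-2/\kappa}$, even with exact integration (Theorem 3). Yet these optimal controls can be approximated to order $1/N$ by piecewise constants.
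- For scalar controls with regular switching points and one degenerate direction, the exact order of accurate schemes on uniform meshes is determined by the Diophantine exponent of that direction. This holds when the exponent is finite, for almost all positions of the switching points (Theorem 4).

In the last result all zeros of the switching function are simple. The loss of order has another cause: the discrete switching points are attracted to grid points, and they travel along the degenerate direction until they all fit the grid at once. To our knowledge, neither this effect nor the barrier of Theorem 3 has been described before.

We use the following notation. The Euclidean norm is $|\cdot|$, and $\|u\|_1$ is the sum of the $L^1(0,1)$-norms of the components of $u$. The distance of a real number $\theta$ from the integers is $\|\theta\|_{\mathbb Z}$. The letters $c,C$ denote positive constants independent of the mesh and of the discrete solution. The problem is

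$$
\text{(OC)}\qquad \min f(x(1))\quad\text{s.t.}\quad \dot x=g(x,u,t):=g^{(1)}(x,t)+g^{(2)}(x,t)u,\quad x(0)=a,\quad u(t)\in U,
$$

where $t\in[0,1]$, $x(t)\in\mathbb R^n$, and $U\subset\mathbb R^m$ is a compact box with nonempty interior.

Sections 2 and 3 collect the assumptions and define the discrete problems. Section 4 contains the upper bounds and Sect. 5 the worst-case lower bounds. The main result is proved in Sect. 6, and Sect. 7 gives examples.

## 2 Basic results

Let $\mathscr U$ be the set of measurable controls with values in $U$. We write $x[u]$ for the state and put $J(u)=f(x[u](1))$. We assume:

**(2.1)** The functions $f,g^{(1)},g^{(2)}$ and their first derivatives w.r.t. $x$ are bounded and Lipschitz continuous in all their arguments.

**(2.2)** There are $u^*\in\mathscr U$, $\alpha,\rho>0$ and $\kappa\ge2$ such that
$$J(u)-J(u^*)\ge\alpha\|u-u^*\|_1^\kappa\qquad\text{for all }u\in\mathscr U\text{ with }\|u-u^*\|_1\le\rho .$$

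Only a bounded set of states matters. The local assumptions of [1], and the data in our examples, are therefore reduced to (2.1) by a cut-off in $x$.

For $u\in\mathscr U$ let $\lambda[u]$ solve $-\dot\lambda=g_x(x[u],u,t)^{\mathsf T}\lambda$ with $\lambda(1)=f_x(x[u](1))^{\mathsf T}$. The *switching function* is
$$\sigma[u](t)=g^{(2)}(x[u](t),t)^{\mathsf T}\lambda[u](t),\qquad \sigma^*=\sigma[u^*].$$
The next lemma is the standard consequence of Gronwall's inequality and the adjoint representation of $J'$.

**Lemma 1** *Let (2.1) hold. The functions $x[u]$, $\lambda[u]$, $\sigma[u]$ are Lipschitz continuous in $t$, with a constant $L$ independent of $u\in\mathscr U$. In the maximum norm they depend Lipschitz continuously on $u\in\mathscr U\subset L^1$. For $u,v\in\mathscr U$,*
$$J(u)-J(v)=\int_0^1\bar\sigma^{\mathsf T}(u-v)\,dt,\qquad \bar\sigma=\int_0^1\sigma[v+\tau(u-v)]\,d\tau. \tag{2.3}$$

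*Remark 1* Little is lost by assuming $\kappa\ge2$. A needle variation of length $\varepsilon$ at a zero of a component of $\sigma^*$ changes $J$ by $O(\varepsilon^2)$. Growth of order less than 2 therefore excludes such zeros and forces $u^*$ to be constant. ♢

## 3 Euler and higher-order approximation

Let $h=1/N$ and $t_j=jh$, and fix an integer $q\ge0$. Let $\mathscr U_N$ consist of those $u\in\mathscr U$ that are polynomials of degree at most $q$ on each cell $[t_j,t_{j+1}[$. Given an approximation $J_N$ of $J$, we consider, as in [1], the localized problem
$$\text{(OC)}_{N,\rho}\qquad \min J_N(u)\quad\text{s.t.}\quad u\in\mathscr U_N,\quad\|u-u^*\|_1\le\rho .$$
A *discrete solution* $u_h^*$ is a global solution of this problem, and its error is $e_N=\|u_h^*-u^*\|_1$. All statements about $e_N$ hold for every choice of discrete solutions.

**Definition 1** The scheme has *integration order* $p\ge1$ if there is $K$ such that, for large $N$,
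$$|(J_N-J)(u)-(J_N-J)(v)|\le Kh^p\|u-v\|_1\qquad\text{for all }u,v\in\mathscr U_N. \tag{3.1}$$

Exact integration, $J_N=J$, has every integration order, for every $q$.

**Lemma 2** *Let (2.1) hold and $q=0$. Euler's method has integration order 1. If $g^{(1)},g^{(2)}$ are smooth with bounded derivatives, a Runge–Kutta method of classical order $p$ has integration order $p$.*

*Proof* Let $S_j(x,v)$ and $\Psi_j(x,v)$ be the exact and the numerical step from $x$ at time $t_j$, with constant control $v$. Then $\Psi_j-S_j$ and its first derivatives w.r.t. $(x,v)$ are $O(h^{p+1})$. For Euler's method, with $p=1$, this follows from the variational equations and (2.1). For a Runge–Kutta method it holds because differentiating the scheme gives the same scheme applied to the variational equations.

Moreover, $\partial_xS_j=I+O(h)$ and $\partial_vS_j=O(h)$, and both are Lipschitz in $x$ with constant $O(h)$. Hence the numerical states $x_j$ differ from the exact ones by $O(h^p)$, and the Jacobians of the steps along the two trajectories differ by $O(h^{p+1})$. Now compare
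$$\partial J_N/\partial u_j=f_x(x_N)\,\partial_x\Psi_{N-1}\cdots\partial_x\Psi_{j+1}\,\partial_v\Psi_j$$
factor by factor with the corresponding formula for $J$. The last factor is $O(h)$, so the difference is $O(h^{p+1})$. Integration along the segment from $v$ to $u$ gives (3.1). □

## 4 Error estimates for local minimizers

The next proof follows the usual argument for Lipschitz perturbations of a functional with growth (see Bonnans and Shapiro [3, Proposition 4.32], Domínguez Corella and Lê [6]). Estimate (4.1) is the counterpart of the elliptic estimate in [10]. For (4.2), compare the linear case in [14].

**Theorem 1** *Let (2.1) and (2.2) hold, and let the scheme have integration order $p\ge1$. For large $N$ discrete solutions exist, and*
$$e_N\le Ch^{1/(\kappa-1)}. \tag{4.1}$$
*If $p\ge2$ and $u^*$ has bounded variation, then*
$$e_N\le Ch^{2/\kappa}. \tag{4.2}$$

*Proof* Let $\bar u\in\mathscr U_N$ consist of the cell averages of $u^*$, and put $d=\|\bar u-u^*\|_1$. Since $d\to0$, the compact feasible set of $\text{(OC)}_{N,\rho}$ contains $\bar u$ for large $N$. By (3.1) $J_N$ is continuous, so a solution exists.

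The function $\bar u-u^*$ has mean zero on every cell. In (2.3) we may therefore subtract $\bar\sigma(t_j)$ from $\bar\sigma$ on the $j$-th cell. This gives
$$\alpha d^\kappa\le J(\bar u)-J(u^*)\le Lhd,$$
so $d\le(Lh/\alpha)^{1/(\kappa-1)}$. From $J_N(u_h^*)\le J_N(\bar u)$ and (3.1) we obtain
$$\alpha e_N^\kappa\le J(u_h^*)-J(u^*)\le Lhd+Kh^p(e_N+d).$$
Thus either $e_N\le d$ or $\alpha e_N^{\kappa-1}\le(L+2K)h$, which proves (4.1). If $u^*$ has bounded variation, then $d\le Ch$. For $p\ge2$ the right-hand side is then $O(h^2)$, and (4.2) follows. □

*Remark 2* The only control compared with $u_h^*$ is $\bar u$. Hence the additional state bound in the auxiliary problem of [1] makes no difference. For Euler's method, estimates (4.15) and (4.20) of [1] carry (4.1) over to states and adjoints. ♢

## 5 Lower bounds

In this section $m=1$ and $U=[0,1]$. We use the system
$$\dot x_1=u,\qquad\dot x_2=\psi(t)u,\qquad\dot x_3=\eta(t),\qquad x(0)=0. \tag{5.1}$$
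Let $\chi_s$ be the characteristic function of $[0,s]$, and put $\mu=\mu(u)=\int_0^1u\,dt$.

We need an elementary inequality. If $D(t)$ is the distance of $t$ from a set of $r$ points and $|v|\le1$, then
$$\int_0^1D|v|\,dt=\int_0^\infty\!\!\int_{\{D>\tau\}}|v|\,dt\,d\tau\ge\int_0^\infty(\|v\|_1-2r\tau)_+\,d\tau=\frac{\|v\|_1^2}{4r}. \tag{5.2}$$

**Lemma 3** *Let $\kappa\ge2$, let $\psi$ be Lipschitz with $\dot\psi\ge\frac12$, and suppose that $\varphi(\mu)-\varphi(s)\ge\gamma|\mu-s|^\kappa$ on $[0,1]$, where $s\in[0,1]$ and $0<\gamma\le\frac18$. Then*
$$J(u)=\int_0^1\psi\,(u-\chi_\mu)\,dt+\varphi(\mu) \tag{5.3}$$
*satisfies $J(u)-J(\chi_s)\ge2^{1-\kappa}\gamma\|u-\chi_s\|_1^\kappa$ for all $u\in\mathscr U$.*

*Proof* The function $u-\chi_\mu$ has mean zero. It is nonpositive before $\mu$ and nonnegative after $\mu$. Subtracting $\psi(\mu)$ from $\psi$ and using (5.2), we see that the integral in (5.3) is at least
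$$\tfrac18\|u-\chi_\mu\|_1^2\ge\gamma\|u-\chi_\mu\|_1^\kappa.$$
Since $\|\chi_\mu-\chi_s\|_1=|\mu-s|$, the assertion follows. □

Let $\mathscr P_\kappa$ be the class of problems with system (5.1) that have the following properties:

- The bounds and Lipschitz constants in (2.1) are at most $\Lambda_\kappa$, a sufficiently large number depending only on $\kappa$.
- Condition (2.2) holds with $\rho=1$ and $\alpha=20^{-\kappa}/4$.
- The optimal control is $\chi_s$ for some $0<s<1$.

The estimates of Theorem 1 for Euler's method and for exact integration are uniform on this class. We show that both are optimal. The proofs construct pairs of indistinguishable problems, as is customary in information-based complexity [13].

**Theorem 2** *Let $\kappa\ge2$ and let $N$ be large. Consider a deterministic algorithm that knows $f$ and obtains the functions $g(\cdot,\cdot,t)$ at $N$ times $t$, which may be chosen adaptively. For some problem in $\mathscr P_\kappa$, its output has $L^1$-distance at least $c_\kappa N^{-1/(\kappa-1)}$ from $u^*$.*

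*Proof* Take $\psi(t)=t$ and
$$f(x)=x_2-\tfrac12x_1^2+|x_1-\tfrac12|^\kappa-x_3(x_1-\tfrac12).$$
Then $J$ has the form (5.3) with $\varphi(\mu)=|\mu-\frac12|^\kappa-\zeta(\mu-\frac12)$, where $\zeta=\int_0^1\eta\,dt$. For small $\zeta\ge0$ the minimizer of $\varphi$ is
$$s_\zeta=\tfrac12+(\zeta/\kappa)^{1/(\kappa-1)}.$$
Integrating the inequality $(|y|^{\kappa-2}y-|z|^{\kappa-2}z)(y-z)\ge2^{2-\kappa}|y-z|^\kappa$ gives $\varphi(\mu)-\varphi(s_\zeta)\ge2^{2-\kappa}|\mu-s_\zeta|^\kappa$. So Lemma 3 applies.

Run the algorithm with $\eta=0$. Let $T$ consist of $0$, $1$ and the sampled times. Then $\int_0^1\operatorname{dist}(t,T)\,dt\ge1/(4N+4)$. Choose $\theta\in\,]0,1]$ so that $\eta=\theta\operatorname{dist}(\cdot,T)$ has integral $\zeta=1/(4N+4)$.

Both choices of $\eta$ give problems in $\mathscr P_\kappa$. The algorithm receives the same information for both, while their optimal controls are $(\zeta/\kappa)^{1/(\kappa-1)}$ apart. □

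**Theorem 3** *Let $\kappa\ge2$, let $N$ be large, and let $V\subset L^1(0,1)$ be any linear space of dimension at most $N$. There are two problems in $\mathscr P_\kappa$ whose exact cost functionals coincide on $V\cap\mathscr U$ and whose optimal controls have distance at least $c_\kappa N^{-2/\kappa}$. Hence any control determined by the values of $J$ on $V\cap\mathscr U$ has error at least $\frac12c_\kappa N^{-2/\kappa}$ for one of them.*

*Proof* Put $\ell=1/(16N+16)$, $H=\ell^2/16$, and
$$\beta_s(t)=H\bigl(1-(t-s)^2/\ell^2\bigr)_+^2 .$$
Then $\dot\beta_s$ is Lipschitz with constant $\frac12$. Let $s_j=\frac14+4j\ell$ for $j=0,\dots,N$. Since $\dim V\le N$, there is a nonzero $\Theta=\sum_ja_j\beta_{s_j}$ with
$$\int_0^1\dot\Theta\,v\,dt=0\qquad\text{for all }v\in V. \tag{5.4}$$
We normalize it so that $\max_j|a_j|=a_k=1$ for some $k$.

Let $\delta$ be the smallest of the numbers $2\ell,6\ell,10\ell,\dots$ with $\delta\ge\ell^{2/\kappa}$. Then $\delta\le5\ell^{2/\kappa}$. Put $s'=s_k+\delta$, which is less than $\frac34$ for large $N$. The supports of $\beta_{s'},\beta_{s_0},\dots,\beta_{s_N}$ have disjoint interiors. Define
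$$\Delta(\mu)=\operatorname{dist}(\mu,[s_k,s']),\qquad\varphi_0=\Delta^\kappa-2\beta_{s_k}-2\beta_{s'}.$$
The two problems are given by
$$\psi_\pm(t)=t\pm\dot\Theta(t),\qquad\eta=0,\qquad f(x)=x_2-\tfrac12x_1^2+\varphi_0(x_1).$$
By (5.4) their costs agree on $V\cap\mathscr U$. Their data satisfy (2.1) uniformly in $N$, and $\dot\psi_\pm\ge\frac12$. The costs have the form (5.3) with $\varphi_\pm=\varphi_0\pm\Theta$.

In $\varphi_+$ the bump at $s'$ has coefficient $-2$, and all others have coefficient at least $-1$. In $\varphi_-$ the bump at $s_k$ has coefficient $-3$, and all others have coefficient at least $-2$. Put $s=s'$ in the first case and $s=s_k$ in the second. For $|\mu-s|\le\ell$ we have
$$\varphi_\pm(\mu)-\varphi_\pm(s)\ge2(H-\beta_s(\mu))\ge\tfrac18|\mu-s|^2 .$$
For $|\mu-s|>\ell$ we have $\varphi_\pm(\mu)-\varphi_\pm(s)\ge H+\Delta(\mu)^\kappa$, whereas
$$|\mu-s|^\kappa\le2^{\kappa-1}\bigl(\delta^\kappa+\Delta(\mu)^\kappa\bigr)\le8\cdot10^\kappa\bigl(H+\Delta(\mu)^\kappa\bigr).$$
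Thus Lemma 3 applies with $\gamma=10^{-\kappa}/8$, and both problems belong to $\mathscr P_\kappa$. Their solutions $\chi_{s'}$ and $\chi_{s_k}$ have distance $\delta\ge\ell^{2/\kappa}$. □

## 6 Exact orders of convergence

The problems in Sect. 5 depend on $N$. We now determine the order for a fixed problem. Besides (2.1), we assume:

**(6.1)** $m=1$, $U=[0,1]$, and $g^{(2)}$ is continuously differentiable. The function $\sigma^*$ has exactly $r\ge2$ zeros in $[0,1]$. They are simple and satisfy $0<s_1<\dots<s_r<1$. Moreover, $u^*=1$ where $\sigma^*<0$, and $u^*=0$ where $\sigma^*>0$.

Put $s=(s_1,\dots,s_r)$. For small $\xi\in\mathbb R^r$, let $u_\xi$ be obtained from $u^*$ by moving the switching points to $s+\xi$. Let $\Phi(\xi)=J(u_\xi)-J(u^*)$. The second assumption says that $\Phi$ has one degenerate direction.

**(6.2)** There are $\kappa>2$, $\omega=(\omega',1)\in\mathbb R^{r}$ and $c_1,c_2>0$ such that, for small $\xi$,
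$$c_1M(\xi)\le\Phi(\xi)\le c_2M(\xi),\qquad M(\xi):=\operatorname{dist}(\xi,\mathbb R\omega)^2+|\xi|^\kappa .$$

This covers the simplest way in which a smooth minimum can fail the second-order test.

**Lemma 4** *Let the data be smooth, let (6.1) hold, and let (2.2) hold with $\kappa=4$. If $\ker\Phi''(0)=\mathbb R\omega$ with $\omega=(\omega',1)$, then (6.2) holds with $\kappa=4$.*

*Proof* The function $\Phi$ is smooth and $\Phi(\xi)\ge\alpha|\xi|^4$. Put $d=\operatorname{dist}(\xi,\mathbb R\omega)$. The quadratic Taylor term of $\Phi$ lies between $cd^2$ and $Cd^2$. The cubic term vanishes on $\mathbb R\omega$ because $\Phi\ge0$, so it is $O(d|\xi|^2)$. By Young's inequality,
$$\tfrac c2d^2-C|\xi|^4\le\Phi(\xi)\le C(d^2+|\xi|^4).$$
A convex combination of the two lower bounds for $\Phi$ completes the proof. □

The next lemma reduces the control problem to its switching times. For the transfer of quadratic growth from the switching times, see Felgenhauer [8].

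**Lemma 5** *Let (2.1), (6.1) and (6.2) hold, and let $\rho>0$ be sufficiently small. Then (2.2) holds. Further, for large $N$ and every $u\in\mathscr U_N$ with $\|u-u^*\|_1\le\rho$, there is $z\in h\mathbb Z^r-s$ with*
$$|z|\le\|u-u^*\|_1+rh,\qquad\operatorname{dist}(z,\mathbb R\omega)^2\le C\bigl(J(u)-J(u^*)\bigr). \tag{6.3}$$

*Proof* Since $m=1$, the terms containing the control cancel when $\sigma[v]$ is differentiated:
$$\dot\sigma[v]=\lambda[v]^{\mathsf T}\bigl(g^{(2)}_t+g^{(2)}_xg^{(1)}-g^{(1)}_xg^{(2)}\bigr)(x[v],t).$$
By Lemma 1, $\sigma[v]\to\sigma^*$ in $C^1$ as $v\to u^*$ in $L^1$. Let $\epsilon_k=\operatorname{sign}\dot\sigma^*(s_k)$. We can choose disjoint closed intervals $I_k\subset\,]0,1[$ and numbers $\gamma,\rho>0$, with $[s_k-\rho,s_k+\rho]\subset I_k$, such that for all $v\in\mathscr U$ with $\|v-u^*\|_1\le\rho$,
$$\epsilon_k\dot\sigma[v]\ge\gamma\ \text{ on }I_k,\qquad(\operatorname{sign}\sigma^*)\,\sigma[v]\ge\gamma\ \text{ outside }\textstyle\bigcup_kI_k. \tag{6.4}$$

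Let $u\in\mathscr U$ with $\|u-u^*\|_1\le\rho$, and define
$$\xi_k=\epsilon_k\int_{I_k}(u-u^*)\,dt.$$
Then $\|u_\xi-u^*\|_1=\sum_k|\xi_k|\le\|u-u^*\|_1$, and $u-u_\xi$ has mean zero on each $I_k$.

Apply (2.3) with $v=u_\xi$. The averaged function $\bar\sigma$ also satisfies (6.4). On $I_k$ we may subtract the constant $\bar\sigma(s_k+\xi_k)$ from it, after which the integrand is nonnegative. With $D(t)=\min_k|t-s_k-\xi_k|$ we obtain
$$J(u)-J(u^*)\ge\Phi(\xi)+\gamma\int_0^1D\,|u-u_\xi|\,dt. \tag{6.5}$$
By (5.2) and (6.2), the right-hand side is at least $c(|\xi|^\kappa+\|u-u_\xi\|_1^2)$. This proves (2.2).

For the second assertion we use the following inequality. For every polynomial $P$ of degree at most $q$ and every $0\le\theta\le\frac12$,
$$\int_0^\theta(\theta-t)|1-P|\,dt+\int_\theta^1(t-\theta)|P|\,dt\ge c_q\theta^2. \tag{6.6}$$
Indeed, if $\max_{[0,1]}|P|\le\frac12$, the first integral is at least $\theta^2/4$. Otherwise the second is at least $\frac14\int_{3/4}^1|P|\,dt$, which is bounded away from zero by equivalence of norms.

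Now let $u\in\mathscr U_N$, and let $s_k+z_k$ be a grid point nearest to $s_k+\xi_k$. For large $N$ the points $s_k+\xi_k$ lie in distinct cells, and $D(t)=|t-s_k-\xi_k|$ on the $k$-th of these cells. Rescale this cell to $[0,1]$, reflecting it and replacing $u,u_\xi$ by $1-u,1-u_\xi$ if necessary. By (6.6), it contributes at least $c_q(z_k-\xi_k)^2$ to the integral in (6.5). Hence
$$J(u)-J(u^*)\ge c_1\operatorname{dist}(\xi,\mathbb R\omega)^2+\gamma c_q|z-\xi|^2,$$
and (6.3) follows. □

A discrete control of small cost thus yields a point of the shifted lattice $h\mathbb Z^r-s$ near the line $\mathbb R\omega$. How far one must go to find such a point is governed by the *Diophantine exponent*
$$w=\sup\bigl\{v:\ \|y\cdot\omega'\|_{\mathbb Z}\le|y|^{-v}\text{ for infinitely many }y\in\mathbb Z^{r-1}\setminus\{0\}\bigr\}.$$
It is classical that $w\ge r-1$, with equality for almost all $\omega'$ (see [4, 5]). For $r=2$ and irrational $\omega'$, the number $w+1$ is the irrationality exponent of $\omega'$, and every value $w\ge1$ occurs.

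We use the following transference theorem (Bugeaud and Laurent [4, Lemma 3], based on Cassels [5, Chapter V]).

**Lemma 6** *There is $K_r>0$ with the following property. Let $X,Y>0$, and suppose that $\|y\cdot\omega'\|_{\mathbb Z}\ge K_r/X$ for all nonzero $y\in\mathbb Z^{r-1}$ with $\max_i|y_i|\le Y$. Then for every $\theta\in\mathbb R^{r-1}$ there is an integer $k$ with $|k|\le X$ and $\max_{i<r}\|k\omega_i+\theta_i\|_{\mathbb Z}\le K_r/Y$.*

For $v\ge1$ define
$$\nu(v)=\frac{2(v+1)}{\kappa v+2}.$$
This function decreases from $4/(\kappa+2)<1$ to the limit $2/\kappa$.

**Lemma 7** *Let $v>w$. For every $N$ there is $z\in h\mathbb Z^r-s$ with $M(z)\le Ch^{\kappa\nu(v)}$.*

*Proof* Since $w$ is finite, $\|y\cdot\omega'\|_{\mathbb Z}\ne0$ for $y\ne0$. Hence $\|y\cdot\omega'\|_{\mathbb Z}\ge c(\max_i|y_i|)^{-v}$ for all integer vectors $y\neq0$. Lemma 6 therefore applies with $X=N^{1-\nu(v)}$ and $Y=(cX/K_r)^{1/v}$.

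Choose $\tau_0\in[0,1[$ with $\tau_0+Ns_r\in\mathbb Z$, and put $\theta_i=\tau_0\omega_i+Ns_i$. Let $k$ be given by Lemma 6 and put $\tau=\tau_0+k$. Then $\tau\omega+Ns$ lies within $CX^{-1/v}$ of a point $\mathbf n\in\mathbb Z^r$. The vector $z=h\mathbf n-s$ satisfies
$$|z|\le ChX=Ch^{\nu(v)},\qquad\operatorname{dist}(z,\mathbb R\omega)\le ChX^{-1/v}=Ch^{\kappa\nu(v)/2}.\qquad\square$$

We can now prove the main result. Part (b) adapts the duality argument of [4, Section 4] to the shifts $Ns$, which vary with the mesh.

**Theorem 4** *Let $r\ge2$ and $\kappa>2$, let $\omega=(\omega',1)$ have finite exponent $w$, and put*
$$\nu=\frac{2(w+1)}{\kappa w+2}.$$
*There is a null set $Z\subset[0,1]^r$, depending only on $\omega$ and $\kappa$, with the following property. Consider any problem satisfying (2.1), (6.1) and (6.2) with these $r,\kappa,\omega$, and let $\rho$ be sufficiently small. Consider any degree $q\ge0$ and any scheme of integration order $p\ge(\kappa-1)\nu$. Then, for every $\varepsilon>0$:*

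*(a) $e_N\le h^{\nu-\varepsilon}$ for all large $N$.*

*(b) If $s\notin Z$, then $e_N\ge h^{\nu+\varepsilon}$ for infinitely many $N$.*

*(c) If $s\notin Z$ and $w=r-1$, then $e_N\ge h^{\nu+\varepsilon}$ for all $N$ outside a set of density zero. In this case, which holds for almost all $\omega'$,*
$$\nu=\frac{2r}{\kappa(r-1)+2}.$$

*Proof* (a) Fix $v>w$ and put $\delta=h^{\nu(v)}$. Then $h^p\le\delta^{\kappa-1}$. Let $z$ be given by Lemma 7. The control $u_z$ switches at grid points and $\|u_z-u^*\|_1\le C\delta$, so it is feasible for large $N$. By Lemma 5, (3.1) and (6.2),
$$\alpha e_N^\kappa\le J(u_h^*)-J(u^*)\le\Phi(z)+Kh^p\|u_h^*-u_z\|_1\le C\delta^\kappa+K\delta^{\kappa-1}e_N .$$
It follows that $e_N\le C\delta$, and then that $J(u_h^*)-J(u^*)\le C\delta^\kappa$. Taking $v$ close to $w$ proves (a).

We now apply (6.3) to $u_h^*$. It gives points $z_N\in h\mathbb Z^r-s$ such that, for every $\varepsilon'>0$ and all large $N$,
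$$|z_N|\le e_N+rh,\qquad\operatorname{dist}(z_N,\mathbb R\omega)\le h^{\kappa\nu/2-\varepsilon'}. \tag{6.7}$$

(b) Put
$$b=\frac{\kappa\nu}2-1=\frac{\kappa-2}{\kappa w+2}.$$
Then $0<b<1$ and $1-bw=\nu$. By the definition of $w$, after appending a last coordinate, there are $y_j\in\mathbb Z^r$ with
$$|y_j|\to\infty,\qquad 0<|y_j\cdot\omega|\le|y_j|^{-w+o(1)}.$$
The set of $s\in[0,1]^r$ with $\|y_j\cdot s\|_{\mathbb Z}<1/|y_j|$ has measure at most $2/|y_j|$. Hence the set $Z_1$ of those $s$ for which this holds for all large $j$ is a null set.

Let $s\notin Z_1$ and fix $0<b'<b$. Let $y$ run through the infinitely many $y_j$ with $\|y_j\cdot s\|_{\mathbb Z}\ge1/|y_j|$. Among any $\lceil|y|\rceil+1$ consecutive integers there is an $N$ with
$$\|N\,y\cdot s\|_{\mathbb Z}\ge\tfrac14. \tag{6.8}$$
Indeed, the corresponding points travel at least once around $\mathbb R/\mathbb Z$ in equal steps of length at most $\frac12$, so they cannot miss $[\frac14,\frac34]$. Choose such an $N$ within distance $|y|+2$ of $|y|^{1/b'}$. Since $b'<1$, we have $|y|=(1+o(1))h^{-b'}$.

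Because $N(z_N+s)\in\mathbb Z^r$, (6.8) gives $|y\cdot z_N|\ge h/4$. Decompose $z_N$ orthogonally with respect to $\mathbb R\omega$. Using $|\omega|\ge1$ and (6.7) with $\varepsilon'<b-b'$, we get
$$\frac h4\le|z_N|\,|y\cdot\omega|+|y|\,h^{1+b-\varepsilon'}=|z_N|\,|y\cdot\omega|+o(h).$$
Therefore $|z_N|\ge h^{1-b'w+o(1)}$. The exponent is less than 1, so (6.7) yields $e_N\ge h^{1-b'w+o(1)}$ along these $N$. Taking $b'$ close to $b$ proves (b).

(c) Here $\nu+(r-1)\kappa\nu/2=r$. For rational $\varepsilon'>0$, let $B_N$ be the set of $s\in[0,1]^r$ for which $h\mathbb Z^r-s$ meets
$$E_N=\bigl\{z:\ |z|\le h^{\nu+r\varepsilon'},\ \operatorname{dist}(z,\mathbb R\omega)\le h^{\kappa\nu/2-\varepsilon'}\bigr\}.$$
By periodicity,
$$\operatorname{meas}B_N\le N^r\operatorname{meas}E_N\le Ch^{-r+\nu+r\varepsilon'+(r-1)(\kappa\nu/2-\varepsilon')}=Ch^{\varepsilon'}.$$
Hence $\sum_NN^{-1}\mathbf 1_{B_N}(s)$ is integrable in $s$. It is therefore finite outside a null set $Z_2$, which can be chosen the same for all rational $\varepsilon'$. For $s\notin Z_2$, Kronecker's lemma shows that $\{N:s\in B_N\}$ has density zero.

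Choose $\varepsilon'$ with $r\varepsilon'<\min\{\varepsilon,1-\nu\}$. If $N$ is large and $e_N<h^{\nu+\varepsilon}$, then $z_N\in E_N$ by (6.7), so $s\in B_N$. This proves (c). We take $Z=Z_1\cup Z_2$ if $w=r-1$, and $Z=Z_1$ otherwise. □

*Remark 3* Since $\nu\le4/(\kappa+2)$, the condition on $p$ holds for all $\kappa$ if $p\ge4$, and for $\kappa\le4$ if $p\ge2$. In the situation of Lemma 4, for almost all $\omega'$ and then almost all $s$, every Runge–Kutta method of order at least 2 with piecewise constant controls has the exact order $r/(2r-1)$. Exact integration with controls of higher degree gives the same order. ♢

## 7 Examples

*Example 1* All parameters in Theorem 4 occur. Let $r\ge2$, $0<s_1<\dots<s_r<1$, $\omega$ and $\kappa>2$ be given. Put $P(t)=\prod_k(t-s_k)$ and consider
$$\dot x_j=t^{j-1}u\quad(j=1,\dots,r),\qquad\dot x_{r+1}=P(t)u,\qquad x(0)=0,\qquad 0\le u\le1 .$$
Let $u^*$ be the characteristic function of $\{P<0\}$. Write $x[u_\xi](1)=(A(\xi),B(\xi))\in\mathbb R^r\times\mathbb R$. Both $A$ and $B$ are polynomial, and $B'(0)=0$. Up to the signs of its columns, $A'(0)$ is a Vandermonde matrix, so it is invertible. Near the terminal state we can therefore define
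$$f(x)=x_{r+1}+F(x_1,\dots,x_r),\qquad F=(M-B)\circ A^{-1}.$$
Then $f$ is of class $C^2$ and $F'(A(0))=0$. Consequently $\sigma^*=P$ and $\Phi=M$, so (6.1) and (6.2) hold.

If $\kappa$ is an even integer, we may replace $F$ by its Taylor polynomial of degree $\kappa$. This changes $\Phi$ only by $O(|\xi|^{\kappa+1})$. Now take $r=2$ and vary $w$. For even $\kappa\ge4$, every number in $]2/\kappa,\,4/(\kappa+2)]$ is then the exact order for some problem with polynomial data and two switching points. In particular, the exponent in (4.2) cannot be raised even for polynomial data. ♢

*Example 2* The bound (4.1) is attained by a fixed problem. Let $\kappa>2$, and take (5.1) with $\psi(t)=t$, $\eta=0$ and
$$f(x)=x_2-\tfrac12x_1^2+|x_1-\tfrac12|^\kappa.$$
With $\xi=\mu-\frac12$, Euler's method gives
$$J_N(u)=\int_0^1t\,(u-\chi_\mu)\,dt+|\xi|^\kappa-\tfrac h2\xi-\tfrac h4 ,$$
where the integral is nonnegative. Let $\delta=(h/4)^{1/(\kappa-1)}$. For large $N$ there is a grid point $\mu_0\in[\frac12+\frac\delta2,\frac12+\delta]$, and $J_N(\chi_{\mu_0})\le-h\delta/8-h/4$. Every discrete solution therefore satisfies $e_N\ge\xi\ge\delta/4$.

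The same problem shows that (4.2) does not extend to all discrete local minimizers. With exact integration and $q=0$, the partial derivatives at a step $\chi_\mu$ with $\mu$ on the grid are
$$\partial J/\partial u_j=h\bigl(t_j+\tfrac h2-\mu+\kappa|\xi|^{\kappa-2}\xi\bigr).$$
If $\kappa|\xi|^{\kappa-1}<h/2$, they are negative before $\mu$ and positive after it. All these steps are strict local minimizers, and their errors reach the order $h^{1/(\kappa-1)}$. ♢

*Example 3* Bounded variation cannot be dropped from (4.2). Let $\kappa>2$ and $\tau_k=k^{-1/(\kappa-2)}$ for $k\ge1$. Minimize $\int_0^1\psi u\,dt$ subject to $0\le u\le1$, where
$$\psi(t)=(-1)^k\operatorname{dist}(t,\{\tau_{k+1},\tau_k\})\quad\text{on }[\tau_{k+1},\tau_k].$$
For $0<\varepsilon\le1$ we have
$$\operatorname{meas}\{|\psi|\le\varepsilon\}\le\min_k(\tau_k+2k\varepsilon)\le5\varepsilon^{1/(\kappa-1)}.$$
Hence $J(u)-J(u^*)\ge\varepsilon\bigl(\|u-u^*\|_1-5\varepsilon^{1/(\kappa-1)}\bigr)$. The choice $\varepsilon=(\|u-u^*\|_1/10)^{\kappa-1}$ gives (2.2).

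The $k$-th arc of $u^*$ has length comparable to $\tau_k^{\kappa-1}$, and adjacent arcs have comparable lengths. For small $c$, all arcs meeting $[0,ch^{1/(\kappa-1)}]$ are shorter than $h/8$. At least half of each cell in this interval is then covered by disjoint pairs of adjacent arcs. On each pair, the $L^1$-distance of $u^*$ from any constant is at least the length of the shorter arc. For large $N$, every control that is constant on the cells therefore has error at least $c'h^{1/(\kappa-1)}$. ♢

Table 1 evaluates the exponents proved above.

**Table 1** Orders of convergence. The last three columns refer to Theorem 4(c).

| $\kappa$ | Bound in [1] | Euler, worst case | $p\ge2$, bounded variation, worst case | $r=2$ | $r=3$ | $r=5$ |
|---|---|---|---|---|---|---|
| 3 | 1/3 | 1/2 | 2/3 | 4/5 | 3/4 | 5/7 |
| 4 | 1/4 | 1/3 | 1/2 | 2/3 | 3/5 | 5/9 |
| 6 | 1/6 | 1/5 | 1/3 | 1/2 | 3/7 | 5/13 |

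## 8 Conclusions

The exponent $1/\kappa$ of [1] can be raised to $1/(\kappa-1)$ for Euler's method, and to $2/\kappa$ with accurate integration and bounded variation. Neither exponent can be raised further. Under (6.1) and (6.2), the order of accurate schemes is decided by a lattice approximation problem. For typical parameters it decreases towards $2/\kappa$ as the number of switching points grows.

Theorem 4 determines the error only up to factors $h^{\pm\varepsilon}$. It does not cover infinite Diophantine exponents, several degenerate directions, or vector-valued controls. The barriers in Theorems 3 and 4 concern control spaces fixed in advance, so they do not apply to adaptive meshes or to switching time parameterization.
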